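\documentclass{article}
\usepackage{amsmath,amsthm,amssymb}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\dko}{d_{\mathrm{Ko}}}
\newcommand{\dtv}{d_{\mathrm{TV}}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\vpi}{\varphi}
\newcommand{\ka}{\kappa}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{A short proof of the exact bound on the distance\\
between the Student and standard normal distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Pinelis showed, with the help of computer algebra, that for $p\ge4$ the Kolmogorov distance between Student's distribution with $p$ degrees of freedom and the standard normal distribution is less than $C/p$, with the best possible constant $C=0.158\dots$. We give a short proof that can be checked by hand and applies to every real $p>0$. It rests on an estimate of the derivative of the distance in $p$.
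\end{abstract}

\tableofcontents

\section{Summary and discussion}\label{intro}

For real $p>0$, write
\begin{equation}\label{eq:f}
f_p(x):=\frac{\Gamma\big(\frac{p+1}2\big)}{\sqrt{\pi p}\,\Gamma\big(\frac p2\big)}
\Big(1+\frac{x^2}p\Big)^{-(p+1)/2},
\qquad F_p(x):=\int_{-\infty}^x f_p(t)\dd t
\end{equation}
for the Student density and distribution function with $p$ degrees of freedom. Their standard normal counterparts will be denoted by $\vpi=f_\infty$ and $\Phi=F_\infty$. The Kolmogorov and total variation distances within this family are
\[
\dko(p,q):=\sup_{x\in\R}|F_p(x)-F_q(x)|,\qquad
\dtv(p,q):=\frac12\int_\R|f_p(x)-f_q(x)|\dd x,
\]
and we omit $q$ when $q=\infty$. Since $f_p\to\vpi$ pointwise as $p\to\infty$, both $\dtv(p)$ and $\dko(p)$ tend to $0$, by Scheff\'e's theorem \cite{scheffe}. The rate is described by the following result.

\begin{theorem}\label{th:main}
Let
\[
C:=\frac14\sqrt{\frac{7+5\sqrt2}{\pi e^{1+\sqrt2}}}=0.158\dots.
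\]
Then for every real $p>0$
\begin{equation}\label{eq:main}
\tfrac12\,\dtv(p)=\dko(p)<C/p,
\end{equation}
and the gap $C/p-\dko(p)$ is strictly decreasing in $p$. No smaller constant can replace $C$ in \eqref{eq:main}, because
\begin{equation}\label{eq:lim}
\lim_{p\to\infty}p\,\dko(p)=C.
\end{equation}
\end{theorem}

\begin{corollary}\label{cor}
If $0<p<q\le\infty$, then $\frac12\,\dtv(p,q)=\dko(p,q)<C/p$.
\end{corollary}

For $p\ge4$, relations \eqref{eq:main} and \eqref{eq:lim} constitute the main theorem of Pinelis \cite[Theorem~1.2]{pinelis}, and the corollary for such $p$ is his as well. The purpose of this note is to give a simpler proof. The extension to $0<p<4$ and the monotonicity of the gap come with it at no extra cost.

The proof in \cite{pinelis} passes through an intermediate bound, valid for $p\ge\frac{50}{29}$, which involves a root of a polynomial of degree $8$. That bound is built from refined estimates of the ratio of gamma functions in \eqref{eq:f} and an adjusted Taylor polynomial. Its verification and its comparison with $C/p$ both rely on computer decision procedures for algebraic inequalities, with polynomials of degree over $30$. We neither use nor reprove the intermediate bound, which for $p\ge4$ is somewhat smaller than $C/p$. Apart from calculus and the convergence recalled above, we need only Gauss's integral for the digamma function.

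Other methods give the order $1/p$ with larger constants. By a Stein-type argument, Cacoullos, Papathanasiou and Utev \cite{cpu} obtained $\frac12\,\dtv(p)\le4/(p-2)$ for $p>2$. By bounding the ratio $\vpi/f_p$, D\"umbgen, Samworth and Wellner \cite[Section~4.4]{dsw} obtained $\frac12\,\dtv(p)\le1/(4p)$ for $p\ge2$. For approximation by the normal law with the matching variance $p/(p-2)$, see Shimizu \cite{shimizu} and Ouimet \cite{ouimet}.

\section{Proofs}\label{proofs}

The constant $C$ is the maximum of the function $M(x):=\frac14(x^3+x)\vpi(x)$, which is the coefficient of $1/p$ in Fisher's expansion \cite{fisher} of $\Phi(x)-F_p(x)$. Rather than estimate the remainder in that expansion, we differentiate the distance in $p$.

The distance is attained at the point $x_p>0$ where $f_p$ and $\vpi$ cross, so $-\dko'(p)$ is the value of $\partial F_p(x)/\partial p$ at $x=x_p$. We bound this partial derivative by an explicit multiple of $f_p(x)$. The crossing equation $f_p(x_p)=\vpi(x_p)$ is then used twice: to show that the multiplier is less than $(x_p^3+x_p)/(4p^2)$, and to replace $f_p$ by $\vpi$. The result is $-\dko'(p)<M(x_p)/p^2\le C/p^2$, and it remains to integrate.

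Several ingredients are borrowed. The single crossing of the densities (Lemma~\ref{lem:cross}) and the way of obtaining \eqref{eq:lim} follow \cite{pinelis}. Differentiation in $p$ and Gauss's integral were used by Pinelis in \cite{mono} to show that $f_p(0)$ and $F_p(x)$, $x>0$, increase in $p$; Lemma~\ref{lem:kappa} is a two-sided form of his Lemma~2.1 there. The variable $\ln(1+x^2/p)$ is the one underlying Wallace's bounds \cite{wallace} on the Student tails. What is new here is the bound on $\dko'(p)$ supplied by Lemmas~\ref{lem:der} and~\ref{lem:mult}. All the lemmas are proved in full.

Subsection~\ref{lemmas} lists the four lemmas and derives the theorem and the corollary from them. The lemmas are verified in Subsection~\ref{proofs-lemmas}.

\subsection{Statements of lemmas, and proofs of the main results}\label{lemmas}

From now on, $p>0$ is real and $x\ge0$. With $\psi:=\Gamma'/\Gamma$, put
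\[
s:=\frac{x^2}p,\qquad u:=\ln(1+s),\qquad
\ka:=\psi\Big(\frac{p+1}2\Big)-\psi\Big(\frac p2\Big),\qquad
r_p:=\frac{f_p}\vpi.
\]
By \eqref{eq:f},
\begin{equation}\label{eq:r}
\ln r_p(x)-\ln r_p(0)=\frac{ps-(p+1)u}2=\int_0^x\frac{t^3-t}{p+t^2}\dd t.
\end{equation}
Also, $M'(x)=\frac14(1+2x^2-x^4)\vpi(x)$, so the maximum of $M$ on $[0,\infty)$ is attained at $x_*:=\sqrt{1+\sqrt2}$. Since $(x_*^3+x_*)^2=14+10\sqrt2$, we get
\begin{equation}\label{eq:M}
M(x)\le M(x_*)=C.
\end{equation}

\begin{lemma}\label{lem:kappa}
One has $1<p\ka<1+\frac1{2p}$. Moreover, $r_p(0)$ strictly increases to $1$ as $p$ increases to $\infty$, and $p\ln r_p(0)\to-\frac14$.
\end{lemma}

\begin{lemma}\label{lem:cross}
The equation $f_p(x)=\vpi(x)$ has exactly one positive root $x_p$, and this root is differentiable in $p$. Moreover, $\Phi\ge F_p$ on $[0,\infty)$, and
\begin{equation}\label{eq:d}
\tfrac12\,\dtv(p)=\dko(p)=\Phi(x_p)-F_p(x_p).
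\end{equation}
\end{lemma}

\begin{lemma}\label{lem:der}
For all $x>0$,
\[
\frac{\partial F_p(x)}{\partial p}<\frac{p\ka\,ue^u-s}{2x}\,f_p(x).
\]
\end{lemma}

\begin{lemma}\label{lem:mult}
For $x=x_p$,
\[
\frac{p\ka\,ue^u-s}{2x}<\frac{x^3+x}{4p^2}.
\]
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{th:main}]
The equality in \eqref{eq:main} is part of \eqref{eq:d}. Differentiate \eqref{eq:d} in $p$. The terms containing the derivative of $x_p$ cancel, because $f_p(x_p)=\vpi(x_p)$. Hence, by Lemmas~\ref{lem:der} and~\ref{lem:mult} and by \eqref{eq:M},
\[
-\dko'(p)=\frac{\partial F_p(x)}{\partial p}\bigg|_{x=x_p}
<\frac{x_p^3+x_p}{4p^2}\,f_p(x_p)=\frac{M(x_p)}{p^2}\le\frac C{p^2}.
\]
Thus $C/p-\dko(p)$ is strictly decreasing on $(0,\infty)$. It tends to $0$ as $p\to\infty$, so it is positive. This proves \eqref{eq:main}.

Now let $p\to\infty$. By \eqref{eq:r} and Lemma~\ref{lem:kappa}, $p\ln r_p(x)\to\frac14(x^4-2x^2-1)$ uniformly on $[0,x_*]$. Therefore $p(\vpi-f_p)=p(1-r_p)\vpi\to M'$ uniformly on $[0,x_*]$, and
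\[
C>p\,\dko(p)\ge\int_0^{x_*}p\,\big(\vpi(x)-f_p(x)\big)\dd x\longrightarrow M(x_*)=C.
\]
This proves \eqref{eq:lim}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
We may assume that $q<\infty$. On $[0,\infty)$, both $\Phi-F_p$ and $\Phi-F_q$ are nonnegative. Together with symmetry, this gives
\[
\dko(p,q)\le\max\{\dko(p),\dko(q)\}<C/p.
\]
By \eqref{eq:r} and Lemma~\ref{lem:kappa}, the ratio $f_p/f_q$ is less than $1$ at $0$, decreases on $[0,1]$ and increases on $[1,\infty)$; by \eqref{eq:f}, it tends to $\infty$. So the proof of \eqref{eq:d} given below applies with $f_q$ in place of $\vpi$, and yields $\frac12\,\dtv(p,q)=\dko(p,q)$.
\end{proof}

\subsection{Proofs of the lemmas}\label{proofs-lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:kappa}]
Gauss's formula \cite[Theorem~1.6.1]{aar} states that
\[
\psi(z)=\int_0^\infty\Big(\frac{e^{-t}}t-\frac{e^{-zt}}{1-e^{-t}}\Big)\dd t\qquad(z>0).
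\]
After replacing $t$ by $2t$, it gives
\[
\ka=\int_0^\infty\frac{2e^{-pt}}{1+e^{-t}}\dd t
=\frac1p+\int_0^\infty e^{-pt}\tanh\frac t2\dd t
=\frac1p+\frac1{p^2}\int_0^\infty e^{-t}\,p\tanh\frac t{2p}\dd t.
\]
Since $0<\tanh y<y$ for $y>0$, the last integral lies in $(0,\frac12)$, which gives the bounds on $p\ka$. By dominated convergence, that integral tends to $\frac12$ as $p\to\infty$. Hence
\[
\frac{\mathrm d}{\mathrm dp}\ln r_p(0)=\frac12\Big(\ka-\frac1p\Big)
\]
is positive and asymptotic to $1/(4p^2)$. As $r_p(0)\to1$, the other assertions follow by integration over $[p,\infty)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cross}]
By Lemma~\ref{lem:kappa}, $r_p(0)<1$. By \eqref{eq:r}, $r_p$ decreases on $[0,1]$, has a positive derivative on $(1,\infty)$, and tends to $\infty$. So $r_p=1$ at exactly one point $x_p>0$, and $r_p'(x_p)>0$. The implicit function theorem shows that $x_p$ is differentiable in $p$.

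The odd function $\Phi-F_p$ therefore increases from $0$ on $[0,x_p]$ and decreases to $0$ on $[x_p,\infty)$. Hence it is nonnegative on $[0,\infty)$, and its value at $x_p$ is $\dko(p)$. Its total variation on $[0,\infty)$, which is $\int_0^\infty|\vpi-f_p|=\dtv(p)$, is twice that value.
\end{proof}

The two remaining proofs both use the inequality $u<2\sinh(u/2)$, in the form
\begin{equation}\label{eq:sinh}
u^2e^u<(e^u-1)^2\qquad(u>0).
\end{equation}

\begin{proof}[Proof of Lemma~\ref{lem:der}]
The substitution $v=\ln(1+t^2/p)$ in $\int_0^xf_p(t)\dd t$ gives
\begin{equation}\label{eq:g}
F_p(x)=\frac12+\int_0^u g(v)\dd v,\qquad
g(v):=\frac{\Gamma\big(\frac{p+1}2\big)}{2\sqrt\pi\,\Gamma\big(\frac p2\big)}\,
\frac{e^{-pv/2}}{\sqrt{1-e^{-v}}}.
\end{equation}
Here $g(u)=pe^uf_p(x)/(2x)$, and
\begin{equation}\label{eq:dg}
\frac{\partial\ln g(v)}{\partial p}=\frac{\ka-v}2,\qquad
\frac{\partial\ln g(v)}{\partial v}=-\frac p2-\frac1{2(e^v-1)}.
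\end{equation}
Integrals of $g$ may be differentiated in $p$ under the integral sign: locally uniformly in $p$, $|\partial g/\partial p|$ is at most a constant times the integrable function $e^{-\varepsilon v}/\sqrt v$, for some $\varepsilon>0$.

Fix $p$ and consider, for $u>0$,
\[
R(u):=\ka u\,g(u)-\int_0^u\frac{\ka-v}2\,g(v)\dd v.
\]
We claim that $R>0$. The first term tends to $0$ both as $u\downarrow0$ and as $u\to\infty$. So does the second, its limit at $\infty$ being the derivative in $p$ of $\int_0^\infty g=\frac12$. Thus $R(0+)=R(\infty)=0$. Next, by \eqref{eq:dg},
\[
R'(u)=\frac{u\,g(u)}2\,\Big[\ka\Big(\frac1u-\frac1{e^u-1}\Big)+1-p\ka\Big].
\]
The expression in square brackets has derivative $\ka\big(e^u/(e^u-1)^2-1/u^2\big)$, which is negative by \eqref{eq:sinh}. Since $R$ vanishes at both ends of $(0,\infty)$, it follows that $R'$ is first positive and then negative. This proves the claim.

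Finally, differentiate \eqref{eq:g} in $p$ with $x$ fixed. Since $\partial u/\partial p=-se^{-u}/p$ and $R(u)>0$,
\begin{align*}
\frac{\partial F_p(x)}{\partial p}
&=\int_0^u\frac{\ka-v}2\,g(v)\dd v-\frac{se^{-u}}p\,g(u)\\
&<\Big(\ka u-\frac{se^{-u}}p\Big)g(u)
=\frac{p\ka\,ue^u-s}{2x}\,f_p(x).\qedhere
\end{align*}
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mult}]
For $x=x_p$ we have $r_p(x)=1>r_p(0)$. By \eqref{eq:r}, this means that $1+1/p<s/u$. Recall that $s=e^u-1$, so that $ue^u-s=\int_0^uve^v\dd v>0$. Hence, by \eqref{eq:sinh},
\[
\Big(2+\frac1p\Big)(ue^u-s)<\Big(1+\frac su\Big)(ue^u-s)
=s^2+\frac{u^2e^u-s^2}u<s^2.
\]
Combining this with the bound $2p\ka<2+1/p$ from Lemma~\ref{lem:kappa}, we get
\[
2(p\ka\,ue^u-s)<\Big(2+\frac1p\Big)(ue^u-s)+\frac sp
<s^2+\frac sp=\frac{x^4+x^2}{p^2}.
\]
Division by $4x$ completes the proof.
\end{proof}

\end{document}
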